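# The Price of a Second Objective in Multi-Objective Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-objective regret of Jiang et al. (2023) asks the learner to keep up with each comparator on one of $m$ objectives. We determine how far this guarantee can be strengthened for convex Lipschitz losses on a compact convex domain, when the adversary replies to the current decision. If $k$ objectives are required, the minimax regret is $\Theta(\sqrt T+(k-1)T/m)$, with absolute constants in every dimension. Thus a second objective costs linear regret even on an interval, where for $m\ge3$ some fixed decision has zero regret in hindsight. For strongly convex losses on the unit ball, the rate is $\Theta(\log T+(k-1)^2T/m^2)$. We then consider every monotone, positively homogeneous and translation-equivariant way of scalarizing the regret vector. Sublinear regret is possible exactly when the scalarization is bounded above by a fixed weighted average. Moreover, no algorithm improves on the worst-case regret of the best fixed weights by more than a factor $O((\log\log m)^2)$. In each fixed dimension, a factor $\Omega(\sqrt{\log\log m})$ is attained for infinitely many $m$. The linear lower bounds rest on a single adversary that uses linear losses in one variable.

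## 1 Introduction

An online learner with several objectives usually cannot be optimal for all of them, so its regret must rest on a notion of dominance. Jiang et al. (2023) use Pareto dominance. Their regret is small if no fixed decision is much better than the learner on *all* objectives. They prove an $O(\sqrt T)$ bound for their algorithm DR-OMMD, and show that it is tight by taking the objectives to be identical.

They also explain why the bound does not depend on the number $m$ of objectives: against each comparator, one good objective suffices. This makes the guarantee weak when $m$ is large. A comparator may be better by $\Omega(T)$ on $m-1$ objectives, and adding one constant objective makes every learner's regret zero. It is natural to ask for two good objectives, or for a fixed fraction of them.

Offline, this is possible. In dimension $n$, Greenberg (1979) gives a decision that is at least as good as any comparator on a $1/(n+1)$ fraction of the objectives. On an interval this is the median voter theorem. A linear lower bound in low dimension therefore cannot come from the absence of a good decision. It must show that an existing one cannot be matched online.

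In this paper, we prove such a bound and find its exact order. Requiring $k$ good objectives leads to minimax regret $\Theta(\sqrt T+(k-1)T/m)$, for all $m,k,T$ and in every dimension. The proof introduces an adversary that alternates between two phases. The first sets the objectives against each other and lets the learner decide which of them lose. The second aligns their cumulative gradients without giving back any regret. Because nothing is lost between phases, a single real variable can carry any number of successive conflicts.

The same adversary answers a broader question. Jiang et al. compare adaptive composite weights with linearization, which fixes the weights in advance, by comparing upper bounds. We compare minimax values, for every regret defined by a monotone dominance cone. Fixed weights achieve sublinear regret whenever any algorithm does, and they are always within $O((\log\log m)^2)$ of optimal. This factor cannot be replaced by a constant: in fixed dimension, we give a regret for which adaptive weights gain $\Omega(\sqrt{\log\log m})$.

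These rates hold when the adversary sees the current decision, and hence also for deterministic learners against fixed sequences. For randomized learners against fixed sequences, we prove the same dichotomy between $\sqrt T$ and linear regret, but without the sharp dependence on $m$.

## 2 Preliminaries

This section fixes the model and recalls two standard bounds.

### 2.1 Multi-Objective Online Convex Optimization

Let $\mathcal X\subset\mathbb R^n$ be convex and compact, and let $m\ge2$. In round $t\le T$, the learner chooses $x_t\in\mathcal X$. The adversary then reveals $F_t=(f_t^1,\dots,f_t^m)$, whose entries are convex and differentiable. The horizon is known, and learners are deterministic unless stated otherwise. We normalize so that $\mathcal X$ has diameter $2$ and $\|\nabla f_t^i\|_2\le1$.

The **regret vector** against $u\in\mathcal X$ is
$$r_T(u)=\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big)\in[-2T,2T]^m.$$
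By Proposition 1 and Appendix C of Jiang et al. (2023), their regret is
$$R_{\rm II}(T)=\max\Big\{0,\ \sup_{u\in\mathcal X}\min_i r_T^i(u)\Big\}.$$

We write $\mathcal S_m$ for the probability simplex, and read vector inequalities entrywise. A **linearization** is any learner that fixes $\lambda\in\mathcal S_m$ and uses only the scalar losses $\lambda^\top F_t$.

### 2.2 Standard Bounds

**Upper bound.** Online gradient descent (OGD) on $\lambda^\top F_t$ guarantees (Zinkevich, 2003)
$$\lambda^\top r_T(u)\le2\sqrt T\qquad\text{for all }u\in\mathcal X.\tag{1}$$

**Reduction to an interval.** Let $c\pm e$ be the endpoints of a diameter of $\mathcal X$. The map $x\mapsto\langle e,x-c\rangle$ sends $\mathcal X$ onto $[-1,1]$. It therefore suffices to prove lower bounds in the **interval game**, where $\mathcal X=[-1,1]$ and $F_t(x)=g_tx$ with $g_t\in[-1,1]^m$.

**Lower bound.** Take $g_t=\sigma_t\mathbf 1$ with independent uniform signs $\sigma_t$. All entries of $r_T(u)$ coincide, and Khintchine's inequality gives
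$$\mathbb E\sup_u r_T^1(u)=\mathbb E\Big|\sum_t\sigma_t\Big|\ge\sqrt{T/2}.\tag{2}$$

## 3 Multi-Objective Regrets Beyond Pareto Dominance

In this section, we define the stronger regrets that we study.

### 3.1 The Order-$k$ Regret Can Be Zero in Hindsight

**Definition 1 (Order-$k$ regret).** For $1\le k\le m$, let $\Phi_k(r)$ be the $k$-th smallest entry of $r$. Set
$$R_k(T)=\max\Big\{0,\ \sup_{u\in\mathcal X}\Phi_k(r_T(u))\Big\}.$$

Thus $R_1=R_{\rm II}$. The $k$ good objectives may depend on the comparator and on the whole history. Equivalently, $R_k$ is the largest value of $R_{\rm II}$ obtained by deleting $k-1$ objectives.

Greenberg (1979) proved the following. Suppose that $m$ voters have continuous convex preferences on a compact convex subset of $\mathbb R^n$, and that $Q>mn/(n+1)$ is an integer. Then there is a point to which no other point is strictly preferred by $Q$ voters. Applying this to the cumulative losses with $Q=m-k+1$ gives the next statement.

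**Proposition 1 (Greenberg).** *If $(n+1)(k-1)<m$, then for every loss sequence some constant sequence of decisions has $R_k(T)=0$.*

### 3.2 Regrets Based on General Gap Functions

**Definition 2 (Gap function).** A map $\Phi:\mathbb R^m\to\mathbb R$ is a gap function if it is nondecreasing in each entry and
$$\Phi(cr)=c\,\Phi(r)\quad(c\ge0),\qquad \Phi(r+c\mathbf 1)=\Phi(r)+c\quad(c\in\mathbb R).$$
Its regret is $R_\Phi(T)=\max\{0,\sup_u\Phi(r_T(u))\}$.

Every gap function is $1$-Lipschitz for $\|\cdot\|_\infty$. Let $V_\Phi(T)$ be the minimax value of $R_\Phi(T)$, and let $V_\Phi^{\rm lin}(T)$ be the minimax value over linearizations.

Definition 2 extends the Pareto suboptimality gap to other dominance relations. Suppose that a comparator dominates the learner when the regret vector lies in a nonempty, upward-closed cone $U\ne\mathbb R^m$, which need not be convex. Then $\inf\{\epsilon\in\mathbb R:r-\epsilon\mathbf 1\notin U\}$ is a gap function. For example, a nonempty family $\mathcal W$ of nonempty *coalitions* of objectives defines
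$$\Phi_{\mathcal W}(r)=\max_{S\in\mathcal W}\min_{i\in S}r^i.$$

The following quantity measures how far $\Phi$ is from lying below a weighted average:
$$\kappa(\Phi)=\min_{\lambda\in\mathcal S_m}\ \max_{\|r\|_\infty\le1}\big(\Phi(r)-\lambda^\top r\big)\in[0,2].$$
For a coalition $S$, we have $\min_{i\in S}r^i-\lambda^\top r\le2\sum_{i\notin S}\lambda^i$ on the cube. Equality holds when $r$ is $1$ on $S$ and $-1$ elsewhere. Hence
$$\kappa(\Phi_{\mathcal W})=2\min_{\lambda\in\mathcal S_m}\max_{S\in\mathcal W}\sum_{i\notin S}\lambda^i.\tag{3}$$

## 4 The Split-and-Align Adversary

In this section, we construct the adversary and derive its consequences. In the interval game, let $r(u)$ be the regret vector accumulated so far, and let $s$ be the sum of the vectors $g_t$ played so far. Then
$$r(u')=r(u)-(u'-u)s.\tag{4}$$

### 4.1 Successive Conflicts Need Aligned Gradients

**Problem instance.** Take $m=4$ and $k=2$. Up to scaling, the adversary would like to move the regret vector from $0$ to one of $\pm(1,1,-1,-1)$, and then to a permutation of $(1,1,1,-3)$.

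For the first step, it repeats $g_t=(1,1,-1,-1)$ and watches two comparators. The learner cannot stay close to both. One of the two targets is therefore reached at one of the comparators, say $v$.

The difficulty is the second step. The learner can now freeze $r(v)$ by playing $v$, so the adversary again needs two comparators. But $s$ has entries of both signs, and by (4), moving away from $v$ in either direction lowers some entry of $r$.

The remedy is to remove one sign from $s$. When $x_t\le v$, negative gradients cannot decrease $r(v)$, so the adversary shrinks the positive entries of $s$. When $x_t>v$, it shrinks the negative entries. Eventually one sign disappears. Every comparator on one side of $v$ is then at least as good for the adversary as $v$, and the next conflict can start.

### 4.2 The Adversary

**Definition 3 (Target tree).** A target tree of height $h\ge1$ assigns $b_w\in\mathbb R^m$ to each binary word $w$ of length at most $h$. The root has $b_\emptyset=0$, and each internal $b_w$ lies on the segment $[b_{w0},b_{w1}]$. The tree comes with positive numbers $\Delta_1,\dots,\Delta_h$ such that
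$$\|b_{w1}-b_{w0}\|_\infty\le\Delta_j\qquad\text{whenever }|w|=j-1.$$
Its **cost** is $L=\big(\sum_j\sqrt{\Delta_j}\big)^2$.

---

**Algorithm 1** Split-and-Align

**Input:** a target tree and a radius $a\in(0,1]$.

**Initialize:** $w=\emptyset$, $v=0$, and $\eta_j=a\sqrt{\Delta_j/L}$.

For $j=1,\dots,h$:

1. **Choose two comparators.** Put $v'=v-\eta_j$ if $s\ge0$, and $v'=v+\eta_j$ otherwise. Let $v_-<v_+$ be the points $v,v'$.

2. **Split.** Write $b_w=p\,b_{w0}+(1-p)b_{w1}$ with $p\in[0,1]$. Play $g_t=\theta_t(b_{w1}-b_{w0})/\Delta_j$, and let $\ell(u)=\sum_t\theta_t(x_t-u)$, summed over this phase. Stop as soon as
$$\ell(v_-)=p\Delta_j\qquad\text{or}\qquad\ell(v_+)=-(1-p)\Delta_j.$$
Here $\theta_t$ is the least number in $[0,1]$ that produces one of these equalities, or $1$ if there is none. Update $(w,v)$ to $(w1,v_-)$ if the first equality holds, and to $(w0,v_+)$ otherwise.

3. **Align.** While $s$ has both a positive and a negative entry, play
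$$g_t^i=\begin{cases}-\min\{1,(s^i)_+\},&x_t\le v,\\ \min\{1,(-s^i)_+\},&x_t>v.\end{cases}$$

Play $g_t=0$ in all remaining rounds.

---

**Theorem 1.** *Fix a target tree of height $h$ and cost $L$, a radius $a\in(0,1]$, and $T\ge4h$. In the interval game, run Algorithm 1 on the tree scaled by $aT/(6L)$. Whatever the learner does, there are a leaf $w$ and a comparator $u\in[-a,a]$ with*
$$r_T(u)\ge\frac{aT}{6L}\,b_w.$$

### 4.3 Theoretical Analysis

We first apply Theorem 1 to a tree that repeatedly halves the set of objectives.

**Theorem 2.** *Let $1\le k\le m$ and $\delta=(k-1)/m$.*

*(a) In the setting of Section 2.1, for every $T\ge1$,*
$$\max\Big\{\sqrt{T/2},\ \frac{\delta T}{144}\Big\}\le V_{\Phi_k}(T)\le2\sqrt T+4\delta T.$$

*(b) Suppose instead that $\mathcal X$ is the Euclidean unit ball and the losses are $1$-strongly convex with gradient norms at most $2$. Then the minimax value of $R_k(T)$ is $\Theta(\log(T+1)+\delta^2T)$, with absolute constants.*

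***Remark.*** (i) Proposition 1 depends on the dimension, whereas Theorem 2 does not. With three linear objectives on an interval, some fixed decision is never beaten on a majority of them. Yet every learner can be beaten on a majority by $\Omega(T)$.

(ii) Uniform weights attain both upper bounds. The proof of Theorem 1 in Jiang et al. (2023) bounds $\lambda_0^\top r_T(u)$, where $\lambda_0$ is the preference vector of DR-OMMD. Under their assumptions and tuning, DR-OMMD with uniform $\lambda_0$ therefore also attains the rate in (a).

For a general gap function, we obtain the leaves from duality and arrange them in a tree of small cost.

**Theorem 3.** *In the setting of Section 2.1, let $\Phi$ be any gap function, and put $\kappa=\kappa(\Phi)$ and $q=\lceil\log_2(2\ln(4m))\rceil$. For every $T\ge1$,*
$$\max\Big\{\sqrt{T/2},\ \frac{\kappa T}{48(q+7)^2}\Big\}\le V_\Phi(T)\le V_\Phi^{\rm lin}(T)\le2\sqrt T+2\kappa T.$$
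*Moreover, $V_\Phi^{\rm lin}(T)\ge\kappa T/2$.*

***Remark.*** Only two rates in $T$ occur. The minimax regret is $\Theta(\sqrt T)$ if some $\lambda\in\mathcal S_m$ satisfies $\Phi(r)\le\lambda^\top r$ for all $r$, and it is linear otherwise. By (3), a coalition regret can be made sublinear exactly when one objective belongs to every coalition.

**Comparison with linearization.** Theorem 3 gives
$$V_\Phi^{\rm lin}(T)\le97(q+7)^2\,V_\Phi(T)=O\big((\log\log m)^2\big)\,V_\Phi(T),$$
uniformly over the gap function, the domain and the horizon. For the order-$k$ regret the ratio is bounded by a constant. In general, a power of $\log\log m$ is necessary.

**Theorem 4.** *In the setting of Section 2.1, let $K\ge1$ be an integer, $N=(n+1)^K$ and $m=\binom{2N}{N}$. There is a coalition gap function $\Phi$ such that, for all $T\ge K$,*
$$V_\Phi^{\rm lin}(T)\ge T/2\qquad\text{and}\qquad V_\Phi(T)\le4T/\sqrt K.$$
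*For fixed $n$, the ratio is $\Omega(\sqrt{\log\log m})$.*

Algorithm 1 looks at the current decision. The dichotomy in Theorem 3 does not depend on this ability. Indeed, (2) holds for randomized learners, and so does a linear bound.

**Proposition 2.** *In the setting of Section 2.1, suppose that $\kappa(\Phi)>0$. There is $c_\Phi>0$ such that, for all sufficiently large $T$, every randomized learner has $\mathbb E R_\Phi(T)\ge c_\Phi T$ on some sequence of linear losses fixed in advance.*

## 5 Conclusions

The guarantee of Jiang et al. (2023) covers one objective per comparator, and no algorithm with sublinear worst-case regret can cover two. We found the cost of covering $k$ objectives up to absolute constants, and characterized the gap functions that admit sublinear regret. Two quantitative questions remain open. The largest advantage of adaptive weights is determined only between the powers $1/2$ and $2$ of $\log\log m$. We also do not know whether randomization improves the coefficient $(k-1)/m$ against sequences fixed in advance.

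# Appendix

Appendix A discusses earlier work and the origin of the tools we use. Appendices B to E prove Theorems 1 to 4, and Appendix F proves Proposition 2.

## A Related Work

### A.1 Online Learning with Vector Losses

The closest work is Jiang et al. (2023), which settles the case $k=1$. Xu and Klabjan (2023) and Guan and Xu (2026) study Pareto regret with bandit feedback, where one good objective again suffices.

Vector-valued online problems go back to Blackwell (1956). Mannor et al. (2009) show that the best constrained reward in hindsight can be unattainable, and Mannor et al. (2014) show the same for the best target set in hindsight. Our results differ in two respects. First, the learner is not held to prescribed constraints, and may use different objectives against different comparators. Second, we obtain the dependence on the number of objectives while the decision stays one-dimensional.

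Dong et al. (2023) prove linear regret for distributed gradient descent with a class of robust aggregation rules, measured on the average loss of the honest participants. If $k-1$ objectives are dishonest, $R_k$ is the worst-case Pareto regret among the honest ones, which is a weaker demand. Theorem 2 applies to this weaker demand and to all algorithms.

### A.2 Social Choice

Greenberg (1979), Nakamura (1979) and Schofield (1984) give conditions for an undominated alternative to exist. In high dimension these conditions can fail, which already obstructs static problems. Our lower bounds also hold where they are satisfied. The optimization in (3) is the least-core problem for a simple game (Maschler et al., 1979).

### A.3 Proof Techniques

The split phase is in the spirit of balancing games, where one player proposes a vector and the other chooses its sign (Spencer, 1977). To our knowledge, the alignment phase and Theorem 1 are new. Appendix D uses Maurey's sampling argument and the random halving familiar from discrepancy theory.

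Appendix E combines blocked OGD (see Chen et al., 2020) with a repeated Helly argument. The latter is related to iterated Radon points (Clarkson et al., 1996) and to safe areas in Byzantine agreement (Mendes and Herlihy, 2013). Appendix F uses the guide construction of Krasovskii and Subbotin (1988).

## B Proof of Theorem 1

We show that on any target tree, Algorithm 1 reaches a leaf $w$ and a point $v\in[-a,a]$ with $r(v)\ge b_w$ within $3L/a+2h$ rounds. The scaled tree has cost $aT/6$, so it needs at most $T/2+2h\le T$ rounds. This gives the theorem.

**Invariant.** We claim that after stage $j$,
$$|v|\le\eta_1+\dots+\eta_j,\qquad r(v)\ge b_w,\qquad\text{and}\qquad s\ge0\ \text{ or }\ s\le0.$$
This holds for $j=0$. Suppose that it holds after stage $j-1$. The choice of $v'$ gives $(v'-v)s\le0$. By (4), both $r(v_-)$ and $r(v_+)$ are at least $b_w$ when the split begins.

**The split phase.** Put $d=b_{w1}-b_{w0}$. The phase adds $\ell(u)d/\Delta_j$ to $r(u)$. If $p\in\{0,1\}$, it stops before any round is played. In all cases, the rule for $\theta_t$ preserves
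$$\ell(v_-)\le p\Delta_j,\qquad\ell(v_+)\ge-(1-p)\Delta_j.$$
Subtracting these inequalities gives
$$\eta_j\sum_t\theta_t=\ell(v_-)-\ell(v_+)\le\Delta_j.\tag{5}$$
Every round that does not end the phase has $\theta_t=1$. The phase therefore ends within $\Delta_j/\eta_j+1$ rounds.

If it ends with the first equality, then $r(v_-)\ge b_w+pd=b_{w1}$. Otherwise $r(v_+)\ge b_w-(1-p)d=b_{w0}$. In both cases $r(v)\ge b_w$ holds after the update, and $v$ has moved by at most $\eta_j$.

**The alignment phase.** In each round, $g_t^i(x_t-v)\ge0$ for all $i$. Hence $r(v)$ does not decrease. Define
$$P_+=\max_i(s^i)_+,\qquad P_-=\max_i(-s^i)_+.$$
A round with $x_t\le v$ replaces $P_+$ by $(P_+-1)_+$ and leaves $P_-$ unchanged. A round with $x_t>v$ does the reverse. The phase ends when one of them is zero, which restores the invariant.

**Counting rounds.** The sum $P_++P_-$ starts at zero and is always nonnegative. A split round increases it by at most $2\theta_t$. An alignment round never increases it, and decreases it by exactly $1$ unless that round ends its phase. By (5), there are at most $2\sum_j\Delta_j/\eta_j+h$ alignment rounds in total.

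Finally, $\sum_j\eta_j=a$ and $\sum_j\Delta_j/\eta_j=L/a$. So $|v|\le a$, and the total number of rounds is at most $3L/a+2h$. ∎

## C Proof of Theorem 2

### C.1 The Convex Setting

**Upper bound.** Suppose that $\|r\|_\infty\le M$. At least $m-k+1$ entries of $r$ are at least $\Phi_k(r)$, and the others are at least $-M$. Hence
$$\frac1m\sum_ir^i\ge(1-\delta)\Phi_k(r)-\delta M\ge\Phi_k(r)-2\delta M.\tag{6}$$
Apply this with $M=2T$, and use (1) with uniform weights.

**Lower bound.** The term $\sqrt{T/2}$ follows from (2), so assume $k\ge2$. Let $h=\lceil\log_2(1/\delta)\rceil\ge1$, so that $1/\delta\le2^h<2/\delta$.

Partition the objectives into $2^h$ groups of size at most $k-1$, allowing empty groups. Attach one group to each leaf. Let $B_w$ be the union of the groups below $w$, and put
$$b_w=\mathbf 1-2^{|w|}\mathbf 1_{B_w}.$$
The root is zero, and each internal node is the midpoint of its children. We may take $\Delta_j=2^j$, which gives
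$$L\le\frac{2^h}{(1-2^{-1/2})^2}\le12\cdot2^h\le\frac{24}{\delta}.$$
At a leaf, at most $k-1$ entries are below $1$ and the rest equal $1$, so $\Phi_k(b_w)=1$. For $T\ge4h$, Theorem 1 yields $u\in[-a,a]$ with
$$\Phi_k(r_T(u))\ge a\delta T/144.\tag{7}$$
Take $a=1$. If $T<4h$, then $\delta T<8h2^{-h}\le4$, and (2) already gives the claim.

### C.2 The Strongly Convex Setting

**Upper bound.** Run OGD on the average loss with step size $2/t$, twice the step of Hazan et al. (2007). Let $z_t$ be the gradient used, and put $\rho_t=\|x_t-u\|_2$. Since projection is nonexpansive and $\|z_t\|_2\le2$,
$$\langle z_t,x_t-u\rangle\le\frac t4(\rho_t^2-\rho_{t+1}^2)+\frac4t.$$
By strong convexity, the average regret in round $t$ is at most $\langle z_t,x_t-u\rangle-\rho_t^2/2$. Summing over $t$ gives
$$\frac1m\sum_ir_T^i(u)\le4(1+\ln T)-\frac14\sum_t\rho_t^2.$$
Now apply (6) with $M=2\sum_t\rho_t$:
$$\Phi_k(r_T(u))\le4(1+\ln T)+\sum_t\Big(4\delta\rho_t-\frac{\rho_t^2}4\Big)\le4(1+\ln T)+16\delta^2T.$$

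**Lower bound.** Fix a unit vector $e$, and use the admissible losses $f_t^i(x)=\frac12\|x\|_2^2+g_t^i\langle e,x\rangle$ with $|g_t^i|\le1$.

The logarithmic term is classical (Takimoto and Warmuth, 2000), and we include a short argument. Draw $\mu$ uniformly from $[-1,1]$. Given $\mu$, let the $y_t$ be independent signs with mean $\mu$, and set $g_t=-y_t\mathbf 1$. The expected regret against $\mu e$ in round $t$ is
$$\tfrac12\mathbb E\|x_t-\mu e\|_2^2\ge\tfrac12\mathbb E\operatorname{Var}(\mu\mid y_1,\dots,y_{t-1})=\frac1{3(t+1)}.$$
These terms sum to $\Omega(\log(T+1))$.

For the other term, let $k\ge2$ and $T\ge4h$. Run the adversary of Appendix C.1 on the numbers $\langle e,x_t\rangle$, with $a=\delta/144$. Against $ue$ with $|u|\le a$, the quadratic terms contribute at least $-a^2T/2$ to every objective. By (7),
$$R_k(T)\ge a^2T-\frac{a^2T}2=\frac{\delta^2T}{2\cdot144^2}.$$
If $T<4h$, then $\delta^2T\le4$, and the logarithmic bound suffices. ∎

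## D Proof of Theorem 3

**Bounds for linearization.** Let $\lambda$ attain the minimum defining $\kappa$. By homogeneity, $\Phi(r)\le\lambda^\top r+\kappa\|r\|_\infty$ for all $r$. Together with (1), this gives $V_\Phi^{\rm lin}(T)\le2\sqrt T+2\kappa T$.

Conversely, consider a linearization with any weights $\lambda$. Choose $r\in[-1,1]^m$ with $\Phi(r)-\lambda^\top r\ge\kappa$, and put $d=(r-(\lambda^\top r)\mathbf 1)/2$. Then
$$\|d\|_\infty\le1,\qquad\lambda^\top d=0,\qquad\Phi(d)\ge\kappa/2.$$
The learner makes the same decisions on the two sequences $g_t\equiv\sigma d$, $\sigma=\pm1$. Choose $\sigma$ with $\sigma\sum_tx_t\ge0$. Then $r_T(-\sigma)=(T+\sigma\sum_tx_t)\,d$, so the regret is at least $\kappa T/2$.

It remains to bound $V_\Phi(T)$ from below. The term $\sqrt{T/2}$ follows from (2). For the other term we use the following lemma.

**Lemma 1.** *If $\kappa>0$, there is a target tree of height $h=q+\lceil2\log_2(4/\kappa)\rceil$ and cost at most $4(q+7)^2$, all of whose leaves satisfy $\Phi(b_w)\ge\kappa/2$.*

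*Proof.* The set
$$Z=\{r-\Phi(r)\mathbf 1:\|r\|_\infty\le1\}\subset[-2,2]^m$$
is compact, and $\Phi$ vanishes on it. By the minimax theorem,
$$\kappa=\min_{\lambda\in\mathcal S_m}\max_{z\in\operatorname{conv}Z}(-\lambda^\top z)=\max_{z\in\operatorname{conv}Z}\min_i(-z^i).$$
So some finitely supported distribution on $Z$ has mean at most $-\kappa\mathbf 1$.

*Choosing the leaves.* Draw $2^h$ independent points from this distribution, and let $\bar z$ be their average. Since $2^h\ge32\ln(4m)/\kappa^2$, Hoeffding's inequality gives
$$\Pr(\bar z^i>-\kappa/2)\le\exp(-2^h\kappa^2/32)\le\frac1{4m}.$$
We may therefore fix a sample with $\bar z\le-(\kappa/2)\mathbf 1$.

Place the sample at the leaves, in an order chosen below. Let $b_w$ be the average of the points below $w$, minus $\bar z$. The root is zero, and each internal node is the midpoint of its children. A leaf holding $z$ satisfies
$$\Phi(b_w)=\Phi(z-\bar z)\ge\Phi(z)+\kappa/2=\kappa/2.$$

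*Ordering the leaves.* We work down from the root. At a node holding $2M$ points, pair them arbitrarily. Independently for each pair, send a random member to one child and the other member to the other child.

Each entry of $b_{w1}-b_{w0}$ is then an average of $M$ independent centered variables in $[-4,4]$. Hoeffding's inequality and a union bound give
$$\Pr\Big(\|b_{w1}-b_{w0}\|_\infty>4\sqrt{2^q/M}\Big)\le2m\exp(-2^q/2)\le\frac12.$$
Fix a split for which this event fails, and continue in both children. The norm is also always at most $4$.

A node of depth $j$ holds $2^{h-j}$ points, so we may take $\Delta_j=4\min\{1,2^{(q-h+j)/2}\}$. Therefore
$$\sum_j\sqrt{\Delta_j}\le2\Big(q+\sum_{l\ge0}2^{-l/4}\Big)\le2(q+7).\qquad∎$$

If $T\ge4h$, Lemma 1 and Theorem 1 with $a=1$ give $R_\Phi(T)\ge\kappa T/(48(q+7)^2)$.

If $T<4h$, then $\kappa\le2$ and $\kappa\log_2(4/\kappa)\le3$ imply $\kappa T\le8q+32$. The claimed linear bound is then below $1/2$, and it follows from (2). ∎

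## E Proof of Theorem 4

Index the objectives by the $N$-element subsets of $\{1,\dots,2N\}$. For each $\alpha\le2N$, let the coalition $S_\alpha$ consist of the subsets containing $\alpha$. Let $\Phi$ be the gap function of these $2N$ coalitions.

Each objective is missing from exactly half of the coalitions. So for every $\lambda\in\mathcal S_m$, some coalition misses weight at least $1/2$. By (3), $\kappa\ge1$, and Theorem 3 gives $V_\Phi^{\rm lin}(T)\ge T/2$.

For the upper bound, the learner keeps a set of weight vectors that have all produced the same composite gradients so far. Call $\Lambda\subset\mathcal S_m$ **$d$-rich** if, for any $d$ coalitions (repetitions allowed), it contains a vector supported on their intersection. Any $N$ of our coalitions share an objective, so $\mathcal S_m$ is $N$-rich.

**Lemma 2.** *Let $\Lambda$ be convex and $(n+1)d$-rich, and let $J\in\mathbb R^{n\times m}$. For some $z\in\mathbb R^n$, the convex set $\{\lambda\in\Lambda:J\lambda=z\}$ is $d$-rich.*

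*Proof.* For a $d$-tuple $\tau$ of coalitions, let $C_\tau$ be the image under $J$ of the vectors in $\Lambda$ supported on the intersection of $\tau$. These are finitely many convex subsets of $\mathbb R^n$. Any $n+1$ of them meet, because $\Lambda$ is $(n+1)d$-rich. By Helly's theorem, all of them contain a common point $z$. ∎

---

**Algorithm 2** Blocked Descent with Shrinking Weight Sets

**Initialize:** $\Lambda_0=\mathcal S_m$ and $y_1\in\mathcal X$. Divide the rounds into $K$ blocks of length at most $B=\lceil T/K\rceil$.

For $j=1,\dots,K$:

1. Play $y_j$ throughout block $j$. Let column $i$ of $J_j$ be the sum of $\nabla f_t^i(y_j)$ over the block.
2. Choose $z_j$ so that $\Lambda_j=\{\lambda\in\Lambda_{j-1}:J_j\lambda=z_j\}$ is $(n+1)^{K-j}$-rich.
3. Let $y_{j+1}$ be the Euclidean projection of $y_j-2z_j/(B\sqrt K)$ onto $\mathcal X$.

---

Step 2 is possible by Lemma 2, although we make no claim about its running time. Each $z_j$ is a convex combination of the columns of $J_j$, so $\|z_j\|_2\le B$. The OGD bound over $K$ steps gives
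$$\sum_j\langle z_j,y_j-u\rangle\le2B\sqrt K\qquad\text{for all }u\in\mathcal X.$$

Fix a coalition $S$. Since $\Lambda_K$ is $1$-rich, it contains a vector $\lambda$ supported on $S$, and this vector satisfies $J_j\lambda=z_j$ for every $j$. By convexity of the losses,
$$\min_{i\in S}r_T^i(u)\le\lambda^\top r_T(u)\le\sum_j\langle J_j\lambda,y_j-u\rangle\le2B\sqrt K\le\frac{4T}{\sqrt K}.$$
Maximizing over $S$ and $u$ proves the upper bound.

Finally, $m\le4^N$ implies $K\ge(\log_2\log_2m-1)/\log_2(n+1)$. The ratio of the two minimax values is at least $\sqrt K/8$, which proves the last claim. ∎

## F Proof of Proposition 2

Put $\gamma=\kappa/(48(q+7)^2)$, and fix an integer $K\ge\max\{4h,512m/\gamma^2\}$, with $h$ as in Lemma 1. Appendix D gives an adversary $\mathcal B$ that forces $R_\Phi(K)\ge\gamma K$ in the interval game. We first build an adversary that commits to its losses one block ahead and tracks a simulated game against $\mathcal B$.

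Let $T\ge K$. Use $K$ blocks of length $B=\lfloor T/K\rfloor$, followed by zero losses. Fix a finite set $\Xi\subset[-1,1]$ such that every point of the interval is within $\gamma/4$ of $\Xi$. Define $\phi(g,x)=(xg,g)\in\mathbb R^{2m}$ and $D_0=0$.

Before block $j$, the minimax theorem provides $g_j\in[-1,1]^m$ and $x_j'\in[-1,1]$ such that
$$\langle D_{j-1},\phi(g_j,x)\rangle\le\langle D_{j-1},\phi(g,x_j')\rangle\qquad\text{for all }x\in[-1,1],\ g\in[-1,1]^m.\tag{8}$$
Choose them by a fixed rule. Play $g_j$ throughout the real block, and let $\xi_j\in\Xi$ be a nearest point to the learner's average decision in it. In the simulation, submit $x_j'$ to $\mathcal B$ and call its reply $g_j'$. Set
$$D_j=D_{j-1}+\phi(g_j,\xi_j)-\phi(g_j',x_j').$$

By (8), $\|D_j\|_2^2\le\|D_{j-1}\|_2^2+8m$. Hence $\|D_K\|_2\le\sqrt{8mK}$. Let $r_K'$ be the simulated regret vector. For every $u\in[-1,1]$,
$$\|r_T(u)/B-r_K'(u)\|_\infty\le\frac{\gamma K}4+2\sqrt{8mK}\le\frac{\gamma K}2.$$
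Since $\Phi$ is homogeneous and $1$-Lipschitz, every deterministic learner suffers
$$R_\Phi(T)\ge\gamma KB/2\ge\gamma T/4.$$

The real loss sequence is determined by $(\xi_1,\dots,\xi_K)$. It therefore belongs to a list of at most $|\Xi|^K$ sequences, and this list does not depend on the learner. For every value of a randomized learner's seed, some sequence on the list causes regret at least $\gamma T/4$. Regret is nonnegative, so averaging over the list gives a fixed sequence with
$$\mathbb E R_\Phi(T)\ge\frac{\gamma}{4|\Xi|^K}\,T.$$
The coefficient depends only on $\Phi$. ∎
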